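\documentclass[a4paper,11pt]{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\bsy}[1]{\boldsymbol{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\ii}{\infty\rightarrow\infty}
\newcommand{\Fp}{\mathbb{F}_p}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\title{Limits of the Correlation Lower Bound for Simultaneous Orthogonal Matching Pursuit: an $m^{2/3}$ Threshold for Moderately Redundant RIP Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Simultaneous orthogonal matching pursuit (SOMP) ranks atoms by the $\ell_1$-norm of their inner products with the residuals of several measurement vectors. Determe, Louveaux, Jacques, and Horlin bounded the best such correlation among the correct atoms from below in terms of the row norms of the signal. Their bound loses a factor $1+\sqrt{s}\,\delta_s$ for sparsity $s$ and restricted isometry constant $\delta_s$. This paper determines up to which sparsity a well-chosen $m\times n$ measurement matrix can keep the loss constant, uniformly in the number of measurement vectors. For unit-norm atoms, $\delta_s\leq 1/2$, and $4m\leq n\leq cm^{4/3}$, the answer is of order $m^{1/2}$ if the bound involves the largest row norm. It is of order $m^{2/3}$ if the bound involves the quadratic mean, the arithmetic mean, or the minimum of the row norms. The latter order is attained by random subsets of a finite-field frame. On these matrices, SOMP recovers every noiseless jointly $s$-sparse signal within $(1+\varepsilon)s$ iterations with $m=O_\varepsilon(s^{3/2})$, for any number of measurement vectors, and it is stable under noise.
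\end{abstract}

\section{Introduction}\label{sec:intro}

A greedy algorithm for compressive sensing can only find a missing coefficient if that coefficient leaves a visible trace in the correlations between the residual and the atoms. For simultaneous orthogonal matching pursuit (SOMP) \cite{tgs}, Determe \textit{et al.} \cite{det} quantified this trace by a lower bound that deteriorates as the support grows. We ask how much of this deterioration can be avoided if both the form of the bound and the measurement matrix may be chosen.

\subsection{Signal model}

We work with the multiple measurement vector model
\begin{equation}\label{eq:model}
\bsy{Y}=\bsy{\Phi}\bsy{X}+\bsy{E},\qquad \bsy{\Phi}\in\mathbb{R}^{m\times n},\quad \bsy{X}\in\mathbb{R}^{n\times K}.
\end{equation}
The noise $\bsy{E}$ is zero unless stated otherwise. The columns $\bsy{\phi}_j$ of $\bsy{\Phi}$, or \textit{atoms}, have unit $\ell_2$-norm throughout the paper, and $\bsy{A}:=\bsy{\Phi}^\T\bsy{\Phi}$. The support $\mc{S}$ indexes the nonzero rows of $\bsy{X}$. An atom is \textit{correct} if its index belongs to $\mc{S}$.\\

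\textit{Conventions:} We write $[n]:=\{1,\dots,n\}$. The matrices $\bsy{\Phi}_{\mc{U}}$ and $\bsy{X}^{\mc{U}}$ keep the columns of $\bsy{\Phi}$ and the rows of $\bsy{X}$ indexed by $\mc{U}$. The submatrix of $\bsy{M}$ with rows $\mc{U}$ and columns $\mc{V}$ is $\bsy{M}[\mc{U},\mc{V}]$, and $\bsy{M}[\mc{U}]:=\bsy{M}[\mc{U},\mc{U}]$. The absolute value $|\bsy{M}|$ and inequalities between matrices are entrywise. The spectral norm is $\|\bsy{M}\|$, the Frobenius norm is $\|\bsy{M}\|_{\mathrm{F}}$, and $\|\bsy{M}\|_{\ii}$ is the largest $\ell_1$-norm of a row. The pseudoinverse is $\bsy{M}^+$, and $\bsy{1}_{\mc{U}}$ is the indicator vector of $\mc{U}$.\\

The restricted isometry constant (RIC) and its entrywise absolute version are
\begin{equation}\label{eq:ric}
\delta_s:=\max_{|\mc{U}|\leq s}\big\|\bsy{A}[\mc{U}]-\bsy{I}\big\|\;\leq\;\eta_s:=\max_{|\mc{U}|\leq s}\big\|\,|\bsy{A}[\mc{U}]-\bsy{I}|\,\big\|.
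\end{equation}
The restricted isometry property (RIP) of order $s$ means that $\delta_s<1$.

\subsection{The SOMP algorithm}

SOMP starts from $\mc{S}_0=\emptyset$. At iteration $t$, let $\bsy{P}^{(t)}$ be the orthogonal projector onto the range of $\bsy{\Phi}_{\mc{S}_t}$, and let $\hat{\bsy{X}}^{(t)}$ be the least-squares estimate supported on $\mc{S}_t$. The residual is $\bsy{R}^{(t)}=(\bsy{I}-\bsy{P}^{(t)})\bsy{Y}=\bsy{Y}-\bsy{\Phi}\hat{\bsy{X}}^{(t)}$. The \textit{metric} of atom $j$ is $\|(\bsy{R}^{(t)})^\T\bsy{\phi}_j\|_1$, and $\mc{S}_{t+1}$ is obtained by adding an atom of largest metric to $\mc{S}_t$. Ties are broken arbitrarily.

Let $\mc{V}=\mc{S}\cup\mc{S}_t$ and $\bsy{Z}=(\bsy{X}-\hat{\bsy{X}}^{(t)})^{\mc{V}}$. If $\bsy{A}[\mc{V}]$ is invertible, then
\begin{equation}\label{eq:Z}
\bsy{R}^{(t)}-\bsy{E}=\bsy{\Phi}_{\mc{V}}\bsy{Z},\qquad \bsy{Z}=\bsy{A}[\mc{V}]^{-1}\bsy{\Phi}_{\mc{V}}^\T(\bsy{R}^{(t)}-\bsy{E}).
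\end{equation}
The selected atoms are orthogonal to the residual. Hence, for $\bsy{E}=\bsy{0}$, $\mc{S}_t\subsetneq\mc{S}$, and $\mc{J}_t:=\mc{S}\setminus\mc{S}_t$,
\begin{equation}\label{eq:inv}
\bsy{X}^{\mc{J}_t}=\bsy{B}[\mc{J}_t]\,\bsy{\Phi}_{\mc{J}_t}^\T\bsy{R}^{(t)},\qquad\text{where }\bsy{B}:=\bsy{A}[\mc{S}]^{-1}.
\end{equation}

\subsection{Contribution and its connection with the noisy case}\label{subsec:contrib}

Noisy analyses of SOMP such as \cite{detnoise} take as input a noiseless bound of the form
\begin{equation}\label{eq:form}
\|\bsy{\Phi}_{\mc{S}}^\T\bsy{R}^{(t)}\|_{\ii}\geq\psi\,\tau,
\end{equation}
where $\tau$ measures the size of the rows that remain to be found. We consider the power means
\[
\tau_r:=\Big(\frac{1}{|\mc{J}_t|}\sum_{j\in\mc{J}_t}\|\bsy{X}^{\{j\}}\|_1^r\Big)^{1/r},\qquad 1\leq r<\infty,
\]
together with the largest and smallest of these row norms, $\tau_\infty$ and $\tau_{\min}$. Let $\psi_r=\psi_r(\bsy{\Phi},s)$ be the largest $\psi$ such that (\ref{eq:form}) holds with $\tau=\tau_r$ for every $K$, every $\bsy{X}$ with $|\mc{S}|\leq s$, and every iteration at which $\mc{S}_t\subsetneq\mc{S}$. Then
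\[
\psi_\infty\leq\psi_2\leq\psi_1\leq\psi_{\min}\leq 1 .
\]
The main result of \cite{det} gives $\psi_\infty\geq(1-\delta_s^2)/(1+\sqrt{s}\,\delta_s)$.

We prove that \textit{every} matrix with $n\geq4m$ and $\delta_s\leq1/2$ satisfies
\[
\psi_\infty=O(\sqrt{m}/s)\qquad\text{and}\qquad\psi_{\min}=O(\delta_s\,m/s^{3/2}).
\]
The first estimate confines constant-loss bounds of the original form to $s=O(\sqrt m)$. The second leaves room up to $s=O(m^{2/3})$, and we show that all of this room can be used. For large $m$ and $n\leq cm^{4/3}$, there are matrices with $\psi_2$ close to $1$ at a sparsity proportional to $m^{2/3}$. On these matrices, SOMP picks few incorrect atoms and its error is proportional to the noise level, with constants that do not depend on $K$.

\subsection{Outline \& related work overview}

Section~\ref{sec:contrib} proves the upper bounds on $\psi_r$, a sufficient condition based on $\eta_s$, and the existence of matrices that meet it. Corollary~\ref{cor:main} combines them. Section~\ref{sec:rel} reviews earlier work, including the explicit RIP matrices of order $m^{2/3-o(1)}$ due to K\"ummerle and Mixon \cite{km}. Section~\ref{sec:disc} compares the bounds in four scenarios and states what remains open.

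\section{Contribution}\label{sec:contrib}

\subsection{Limits that hold for every matrix}

In this subsection, $s\geq2$, $d:=s-1$, and
\begin{equation}\label{eq:hyp}
\delta:=\delta_s<1,\qquad n\geq\frac{3m}{1-\delta^2}.
\end{equation}
These conditions hold if $\delta_s\leq1/2$ and $n\geq4m$. They imply $\delta>0$ and $s\leq m\leq n/3$. Since the columns of $\bsy{A}[\mc{U}]-\bsy{I}$ have $\ell_2$-norm at most $\delta$ for $|\mc{U}|\leq s$,
\begin{equation}\label{eq:top}
\sum_{i\in\mc{T}}A_{ij}^2\leq\delta^2\qquad\text{whenever } j\notin\mc{T}\text{ and }|\mc{T}|\leq d.
\end{equation}
Thus the RIP limits the energy of the large inner products, whereas the Welch bound \cite{welch} forces the total energy to be large. Lemma~\ref{lem:avg} turns the remaining energy into $\ell_1$-mass.

\begin{lem}\label{lem:avg}
Assume (\ref{eq:hyp}), and let $\mu>0$ satisfy
\begin{equation}\label{eq:flat}
\sum_{i\neq j:\ |A_{ij}|>\mu}A_{ij}^2\leq\frac43\delta^2\qquad\text{for all }j\in[n].
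\end{equation}
If $(\mc{T},j)$ is uniform among the pairs with $|\mc{T}|=d$ and $j\notin\mc{T}$, then $\mathbb{E}\|\bsy{\Phi}_{\mc{T}}^+\bsy{\phi}_j\|_1\geq d/(4m\mu)$.
\end{lem}
\begin{proof}
Let $\bsy{a}=\bsy{\Phi}_{\mc{T}}^\T\bsy{\phi}_j$ and $\bsy{w}=\bsy{\Phi}_{\mc{T}}^+\bsy{\phi}_j=\bsy{A}[\mc{T}]^{-1}\bsy{a}$. Write $\bsy{a}=\bsy{a}'+\bsy{a}''$, where $\bsy{a}'$ keeps the entries of magnitude at most $\mu$. We center the spectrum of the inverse as in \cite{det}, which gives $\|(1-\delta^2)\bsy{A}[\mc{T}]^{-1}-\bsy{I}\|\leq\delta$. Therefore
\[
(1-\delta^2)\langle\bsy{w},\bsy{a}'\rangle\geq\|\bsy{a}'\|_2^2-\delta\|\bsy{a}\|_2\|\bsy{a}'\|_2\geq\frac{\|\bsy{a}'\|_2^2-\delta^2\|\bsy{a}\|_2^2}{2}=\frac{(1-\delta^2)\|\bsy{a}\|_2^2-\|\bsy{a}''\|_2^2}{2}.
\]
The matrix $\bsy{A}$ has trace $n$ and rank at most $m$, so $\|\bsy{A}\|_{\mathrm{F}}^2\geq n^2/m$. This gives $\mathbb{E}\|\bsy{a}\|_2^2\geq\frac{d}{n-1}(\frac nm-1)$, and (\ref{eq:flat}) gives $\mathbb{E}\|\bsy{a}''\|_2^2\leq\frac{d}{n-1}\cdot\frac43\delta^2$. Since $\langle\bsy{w},\bsy{a}'\rangle\leq\mu\|\bsy{w}\|_1$, we conclude from (\ref{eq:hyp}) that
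\[
\mu\,\mathbb{E}\|\bsy{w}\|_1\geq\frac{d}{2(n-1)}\Big(\frac nm-\frac{3+\delta^2}{3(1-\delta^2)}\Big)\geq\frac{d}{2n}\cdot\frac{5n}{9m}\geq\frac{d}{4m}.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:conv}
Assume (\ref{eq:hyp}) and let $L:=(s-1)^{3/2}/(4\delta m)$.
\begin{enumerate}
\item[(a)] We have $\psi_1\leq1/(1+L)$. If $\delta<1/\sqrt2$, then also $\psi_{\min}\leq1/(1+L/2)$.
\item[(b)] For $1\leq r\leq\infty$, we have $\psi_r\leq\sqrt{32\,m\,s^{1/r}}/(s-1)$.
\item[(c)] If $L\geq2$, there is a signal with $s-1$ nonzero rows for which, at the first iteration, at least $\frac{1-\delta}{12\delta^2}\cdot\frac nm(s-1)$ incorrect atoms have a larger metric than every correct atom.
\end{enumerate}
Each statement is witnessed by a signal with $K\leq s$.
\end{thm}
\begin{proof}
Let $|\mc{S}|=s$, $\bsy{B}=\bsy{A}[\mc{S}]^{-1}$, and $j\in\mc{S}$. By block inversion, $1/B_{jj}$ is the squared distance from $\bsy{\phi}_j$ to the span of the other atoms of $\mc{S}$, and the rest of column $j$ equals $-B_{jj}\bsy{\Phi}_{\mc{S}\setminus\{j\}}^+\bsy{\phi}_j$. Hence
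\begin{equation}\label{eq:row}
B_{jj}\geq1,\qquad\sum_{i\neq j}|B_{ij}|\geq\|\bsy{\Phi}_{\mc{S}\setminus\{j\}}^+\bsy{\phi}_j\|_1 .
\end{equation}
For the signal supported on $\mc{S}$ with $\bsy{X}^{\mc{S}}=\bsy{B}$, we have $\bsy{\Phi}_{\mc{S}}^\T\bsy{R}^{(0)}=\bsy{I}$. All its correct atoms have metric $1$, so $\psi_r\leq1/\tau_r$. We call it the dual signal of $\mc{S}$.

\textit{(a)} Take $\mu=\delta/\sqrt d$. By (\ref{eq:top}), each column of $\bsy{A}$ has fewer than $d$ off-diagonal entries exceeding $\mu$ in magnitude, and their squares sum to at most $\delta^2$. Lemma~\ref{lem:avg} thus gives
\begin{equation}\label{eq:L}
\mathbb{E}\|\bsy{\Phi}_{\mc{T}}^+\bsy{\phi}_j\|_1\geq L.
\end{equation}
The set $\mc{T}\cup\{j\}$ is uniform, and $j$ is uniform within it. By (\ref{eq:row}), some $\mc{S}$ satisfies $\sum_{i\neq j}|B_{ij}|\geq Ls$, where the sum is over ordered pairs. Its dual signal has $\tau_1\geq1+L$, which is the first claim.

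For the second claim, let $\mc{J}\subseteq\mc{S}$ be a minimal nonempty set with $\sum_{i,j\in\mc{J},\,i\neq j}|B_{ij}|\geq L|\mc{J}|$. Then $|\mc{J}|\geq2$, and deleting any index lowers the sum by more than $L$. Every row of $\bsy{B}[\mc{J}]$ therefore has $\ell_1$-norm at least $1+L/2$. Write $\mc{S}\setminus\mc{J}=\{i_1,\dots,i_t\}$ and define a signal supported on $\mc{S}$, with $K=|\mc{J}|$, by
\[
\bsy{X}^{\mc{J}}=\bsy{B}[\mc{J}],\qquad\bsy{X}^{\{i_l\}}=(\Lambda^{t+1-l},0,\dots,0)\quad(1\leq l\leq t).
\]
We check that SOMP picks $i_1,\dots,i_t$ in this order if $\Lambda$ is large. Suppose that it has picked $i_1,\dots,i_{l-1}$, and let $\bsy{P}=\bsy{P}^{(l-1)}$. As $\Lambda\to\infty$, the metric of atom $k$ divided by $\Lambda^{t+1-l}$ tends to $|\bsy{\phi}_k^\T(\bsy{I}-\bsy{P})\bsy{\phi}_{i_l}|$. For $k\notin\{i_1,\dots,i_l\}$, the Gram matrix of $(\bsy{I}-\bsy{P})\bsy{\phi}_{i_l}$ and $(\bsy{I}-\bsy{P})\bsy{\phi}_k$ is a Schur complement in $\bsy{A}[\{i_1,\dots,i_l,k\}]$. Since $l+1\leq s$, its eigenvalues lie in $[1-\delta,1+\delta]$. Its first column $(g_1,g_2)$ then satisfies $(g_1-1)^2+g_2^2\leq\delta^2$, so $g_1-|g_2|\geq1-\sqrt2\delta>0$. Thus $i_l$ is picked next.

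At iteration $t$, we have $\mc{J}_t=\mc{J}$, and (\ref{eq:inv}) gives $\bsy{\Phi}_{\mc{J}}^\T\bsy{R}^{(t)}=\bsy{I}$. The best correct metric is $1$, whereas $\tau_{\min}\geq1+L/2$.

\textit{(b)} Take $\mu=\sqrt{2s^{1/r}/m}$. Suppose first that there are $h>\mu$, an index $j$, and a set $\mc{T}\not\ni j$ of size $d$ such that $h/2\leq|A_{ij}|\leq h$ for all $i\in\mc{T}$. With $\bsy{a}$ and $\bsy{w}$ as in the proof of Lemma~\ref{lem:avg},
\[
h\|\bsy{w}\|_1\geq\langle\bsy{w},\bsy{a}\rangle\geq\|\bsy{a}\|_2^2/(1+\delta)\geq dh^2/8 .
\]
By (\ref{eq:row}), the dual signal of $\mc{T}\cup\{j\}$ has $\tau_r\geq s^{-1/r}d\mu/8$.

Otherwise, fix $j$ and sort the values $|A_{ij}|$, $i\neq j$, as $h_1\geq h_2\geq\cdots$. Then $h_{k+d}<h_k/2$ whenever $h_k>\mu$ and $k+d\leq n-1$. By (\ref{eq:top}), the sum $\Sigma$ in (\ref{eq:flat}) obeys $\Sigma\leq\delta^2+\Sigma/4$, so (\ref{eq:flat}) holds. Lemma~\ref{lem:avg} and (\ref{eq:row}) provide a dual signal with $\tau_r\geq\tau_1\geq d/(4m\mu)$. In both cases, the lower bound on $\tau_r$ equals $d/\sqrt{32ms^{1/r}}$.

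\textit{(c)} By (\ref{eq:L}), there is a set $\mc{T}$ of size $d$ for which $\|\bsy{\Phi}_{\mc{T}}^+\bsy{\phi}_j\|_1$ has mean at least $L$ over $j\notin\mc{T}$. For the signal with $\bsy{X}^{\mc{T}}=\bsy{A}[\mc{T}]^{-1}$, these numbers are the metrics of the incorrect atoms, and the correct atoms have metric $1$. By (\ref{eq:top}), none of these numbers exceeds $\sqrt d\,\delta/(1-\delta)$. The number of them that exceed $1$ is therefore at least $(L-1)(n-d)(1-\delta)/(\sqrt d\,\delta)$. It remains to use $L-1\geq L/2$ and $n-d\geq2n/3$.
\end{proof}

\subsection{A condition that removes the loss}

The next theorem shows that a small $\eta_s$ eliminates the factor $1+\sqrt s\,\delta_s$ from the bound in $\tau_2$. It also controls the whole run of SOMP, including the iterations that follow an incorrect decision.

\begin{thm}\label{thm:suff}
\begin{enumerate}
\item[(a)] If $\eta_s<1$, then $\psi_2\geq1-\eta_s$.
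\item[(b)] Let $\eta:=\eta_{2s}\leq1/5$, $1\leq|\mc{S}|\leq s$, and $\|\bsy{\Phi}^\T\bsy{E}\|_{\ii}\leq\nu$. Run SOMP until no metric exceeds $2\nu$. Then it picks at most $15\eta^2|\mc{S}|$ incorrect atoms, and its final estimate satisfies
\[
\Big(\sum_{j\in[n]}\|(\bsy{X}-\hat{\bsy{X}})^{\{j\}}\|_1^2\Big)^{1/2}\leq5\sqrt{|\mc{S}|}\,\nu .
\]
In particular, recovery is exact for $\nu=0$.
\item[(c)] Under the hypotheses of (b) with $\nu=0$, at most $15\eta^2|\mc{S}|$ incorrect atoms have a metric at least as large as the best correct metric at the first iteration.
\end{enumerate}
\end{thm}
\begin{proof}
\textit{(a)} Let $\bsy{H}=|\bsy{A}[\mc{S}]-\bsy{I}|$ and $\lambda=\|\bsy{\Phi}_{\mc{S}}^\T\bsy{R}^{(t)}\|_{\ii}$. The Neumann series gives $|\bsy{B}|\leq(\bsy{I}-\bsy{H})^{-1}$. By (\ref{eq:inv}) and the triangle inequality, $\|\bsy{X}^{\{j\}}\|_1\leq\lambda\,((\bsy{I}-\bsy{H})^{-1}\bsy{1}_{\mc{J}_t})_j$ for $j\in\mc{J}_t$. Taking $\ell_2$-norms yields $\tau_2\leq\lambda/(1-\eta_s)$.

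\textit{(b)} Each selected atom has a positive metric and is therefore new, so SOMP stops. Let $\mc{T}$ consist of the first $s$ incorrect atoms that it picks, or of all of them if there are fewer. Set
\[
\bsy{H}=|\bsy{A}[\mc{S}\cup\mc{T}]-\bsy{I}|,\qquad\bsy{M}=\sum_{k\geq1}\bsy{H}^k,\qquad\text{so that}\quad\|\bsy{M}\|\leq\frac{\eta}{1-\eta}.
\]
Suppose that $j\in\mc{T}$ is picked at iteration $t$, with metric $\lambda>2\nu$. Let $\mc{V}=\mc{S}\cup\mc{S}_t$ and $\bsy{w}=\bsy{A}[\mc{V}]^{-1}\bsy{\Phi}_{\mc{V}}^\T\bsy{\phi}_j$. Since $\mc{V}\subseteq(\mc{S}\cup\mc{T})\setminus\{j\}$, the Neumann series gives $|w_i|\leq M_{ij}$ for $i\in\mc{V}$. By (\ref{eq:Z}),
\[
\bsy{\phi}_j^\T\bsy{R}^{(t)}=\bsy{\phi}_j^\T\bsy{E}+\bsy{w}^\T\bsy{\Phi}_{\mc{V}}^\T(\bsy{R}^{(t)}-\bsy{E}).
\]
The rows of $\bsy{\Phi}_{\mc{V}}^\T\bsy{R}^{(t)}$ have $\ell_1$-norm at most $\lambda$ and vanish outside $\mc{S}$. Thus $\lambda\leq\nu+\lambda\|\bsy{w}_{\mc{S}}\|_1+\nu\|\bsy{w}\|_1$. As $\nu<\lambda/2$, we get
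\[
1\leq2\|\bsy{w}_{\mc{S}}\|_1+\|\bsy{w}\|_1\leq\big(\bsy{M}(3\cdot\bsy{1}_{\mc{S}}+\bsy{1}_{\mc{T}})\big)_j .
\]
The vector on the right does not depend on $t$. Squaring and summing over $j\in\mc{T}$ gives $|\mc{T}|\leq\|\bsy{M}\|^2(9|\mc{S}|+|\mc{T}|)$, whence
\[
|\mc{T}|\leq\frac{9\eta^2}{1-2\eta}|\mc{S}|\leq15\eta^2|\mc{S}|\leq\frac35|\mc{S}|<s .
\]
Hence $\mc{T}$ contains all the incorrect picks. At the stopping time, $|\mc{V}|\leq8|\mc{S}|/5$, and the rows of $\bsy{\Phi}_{\mc{V}}^\T(\bsy{R}^{(t)}-\bsy{E})$ have $\ell_1$-norm at most $3\nu$. Applying the argument of (a) to (\ref{eq:Z}) bounds the error by $3\nu\sqrt{|\mc{V}|}/(1-\eta)\leq5\sqrt{|\mc{S}|}\,\nu$.

\textit{(c)} Let $\mc{T}$ consist of $s$ such atoms, or of all of them if there are fewer. Their metrics are positive by (a), and the count in (b) applies with $t=0$ and $\mc{V}=\mc{S}$ for each of them.
\end{proof}

\subsection{Matrices that attain the limit}

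We start from a frame of a classical type, whose origins are given in Section~\ref{sec:rel}. Let $p$ be an odd prime, $\omega$ a nonsquare in $\Fp$, and $N(u_1,u_2):=u_1^2-\omega u_2^2$. This is the norm form of $\mathbb{F}_{p^2}$, so it vanishes only at the origin and takes each nonzero value $p+1$ times. For $z\in\Fp^4$ and $u\in\Fp^2$, set
\[
F_z(u):=z_1N(u)+2(z_2u_1-\omega z_3u_2)+z_4,\qquad Q(z):=N(z_2,z_3)-z_1z_4 .
\]
The atom $\bsy{\phi}_z\in\mathbb{R}^{p^3}$ is the centered indicator of the graph of $F_z$:
\[
\bsy{\phi}_z(u,v):=\frac{\mathbf{1}\{F_z(u)=v\}-1/p}{\sqrt{p(p-1)}},\qquad(u,v)\in\Fp^2\times\Fp .
\]
Two distinct points $z,z'$ are \textit{adjacent} if $Q(z-z')=0$. Let $\bsy{G}$ be the adjacency matrix of this graph.

\begin{lem}\label{lem:frame}
The atoms $\bsy{\phi}_z$ have unit norm. For all $\mc{U},\mc{F}\subseteq\Fp^4$, their Gram matrix $\bsy{A}$ and the matrix $\bsy{G}$ satisfy
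\begin{align}
|\bsy{A}-\bsy{I}|&\leq\frac{\bsy{G}}{p-1}+\frac{\bsy{1}\bsy{1}^\T}{p(p-1)},\label{eq:G0}\\
\|\bsy{G}[\mc{U}]\|&\leq p+\frac{|\mc{U}|}{p-1},\label{eq:G1}\\
\|\bsy{G}[\mc{F},\mc{U}]\|^2&\leq2|\mc{U}|+p|\mc{F}|^3.\label{eq:G2}
\end{align}
\end{lem}
\begin{proof}
Let $\zeta(z)$ count the zeros of $F_z$. Expanding the inner product gives $A_{zz'}=(\zeta(z-z')-p)/(p(p-1))$, which is $1$ for $z=z'$. If $z_1\neq0$, then $F_z(u)=z_1N(u+(z_2,z_3)/z_1)-Q(z)/z_1$. In that case $\zeta(z)=1$ if $Q(z)=0$, and $\zeta(z)=p+1$ otherwise. If $z_1=0$ and $z\neq0$, then $\zeta(z)=0$ if $Q(z)=0$, and $\zeta(z)=p$ otherwise. For $z\neq z'$, it follows that
\begin{equation}\label{eq:entries}
-\frac1{p-1}\leq A_{zz'}\leq-\frac1p\ \text{ if }G_{zz'}=1,\qquad0\leq A_{zz'}\leq\frac1{p(p-1)}\ \text{ if }G_{zz'}=0 .
\end{equation}
This proves (\ref{eq:G0}). For $\bsy{y}\geq\bsy{0}$, it also gives
\[
0\leq\bsy{y}^\T\bsy{A}\bsy{y}\leq\|\bsy{y}\|_2^2-\frac{\bsy{y}^\T\bsy{G}\bsy{y}}{p}+\frac{\|\bsy{y}\|_1^2}{p(p-1)}.
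\]
Choosing a nonnegative leading eigenvector of $\bsy{G}[\mc{U}]$ proves (\ref{eq:G1}).

For (\ref{eq:G2}), let $\beta(z,z'):=Q(z+z')-Q(z)-Q(z')$, which is a nondegenerate bilinear form. The form $Q$ does not vanish identically on any two-dimensional subspace. Indeed, such a subspace would contain a nonzero vector with $z_1=0$, necessarily a multiple of $(0,0,0,1)$. Orthogonality to this vector would force $z_1=0$, and then $z_2=z_3=0$, on the whole subspace.

We claim that three distinct points have at most $2p$ common neighbors. Translate them to $0,z',z''$. A common neighbor $z$ satisfies $Q(z)=0$, $\beta(z,z')=Q(z')$, and $\beta(z,z'')=Q(z'')$. If $z'$ and $z''$ are independent, the last two equations define an affine plane. On this plane, $Q$ is a polynomial of degree exactly two, so it has at most $2p$ zeros. If $z''=\kappa z'$ with $\kappa\notin\{0,1\}$, the equations force $Q(z')=\beta(z,z')=0$. Then $Q$ vanishes on the span of $z$ and $z'$, so $z$ is one of the $p$ multiples of $z'$. This proves the claim.

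Let $d_z$ be the number of neighbors of $z$ in $\mc{F}$. Since $d_z\leq2+\binom{d_z}{3}$,
\[
\|\bsy{G}[\mc{F},\mc{U}]\|_{\mathrm{F}}^2=\sum_{z\in\mc{U}}d_z\leq2|\mc{U}|+2p\binom{|\mc{F}|}{3},
\]
which implies (\ref{eq:G2}).
\end{proof}

Inequalities (\ref{eq:G0}) and (\ref{eq:G1}) give $\eta_s=O(1)$ for $s\leq p^2$, but the term $p$ in (\ref{eq:G1}) keeps this estimate above $1$. Lemma~\ref{lem:thin} reduces that term while retaining a constant fraction of the atoms.

\begin{lem}\label{lem:thin}
Let $D$ be an integer with $1\leq D\leq p^4/32$, let $\ell:=4\ln p$, and let $k_0:=\lceil132^2\ell^4\rceil$. There is a set $\mc{W}\subseteq\Fp^4$ with $|\mc{W}|\geq p^4/(8D)$ and the following property. For all nonempty $\mc{S}\subseteq\mc{W}$ and $\mc{U}\subseteq\Fp^4$, some nonempty $\mc{U}'\subseteq\Fp^4$ with $|\mc{U}'|\leq D|\mc{S}|$ satisfies
\begin{equation}\label{eq:thin}
\|\bsy{G}[\mc{S},\mc{U}]\|^2\leq\frac{64}{D}\|\bsy{G}[\mc{U}',\mc{U}]\|^2+3|\mc{U}|+pk_0^3 .
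\end{equation}
\end{lem}
\begin{proof}
We use the Chernoff bounds $\mathbb{P}(\xi\geq2\mathbb{E}\xi+x)\leq e^{-x}$ and $\mathbb{P}(\xi<\mathbb{E}\xi/2)\leq e^{-\mathbb{E}\xi/8}$ for a binomial variable $\xi$.

\textit{Choice of $\mc{W}$.} Put each point in $\mc{W}$ independently with probability $1/(4D)$. To each sequence $(z^1,\dots,z^q)$ of $q\geq1$ points of $\Fp^4$, associate the set $\Gamma:=\{z:\sum_{i=1}^qG_{zz^i}\geq16\ell\}$. There are $e^{q\ell}$ sequences of length $q$. Except with probability $\sum_{q\geq1}e^{-q\ell}\leq2p^{-4}$, all sequences of all lengths satisfy
\begin{equation}\label{eq:gamma}
|\Gamma\cap\mc{W}|\leq\frac{|\Gamma|}{2D}+2q\ell .
\end{equation}
Moreover, $|\mc{W}|\geq p^4/(8D)$ except with probability $e^{-p^4/(32D)}\leq e^{-1}$. Fix a set $\mc{W}$ with both properties.

\textit{Level sets.} Let $\bsy{y}\geq\bsy{0}$ be a unit vector supported on $\mc{U}$ such that $\bsy{f}:=\bsy{G}\bsy{y}$ satisfies $\|\bsy{f}_{\mc{S}}\|_2=\|\bsy{G}[\mc{S},\mc{U}]\|$. The entries of $\bsy{f}$ lie in $[0,\|\bsy{y}\|_1]$. Given $0<h\leq\|\bsy{y}\|_1$, draw
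\[
q=\lceil32\ell\|\bsy{y}\|_1/h\rceil\leq33\ell\|\bsy{y}\|_1/h
\]
independent points $z^i$ from the distribution $\bsy{y}/\|\bsy{y}\|_1$. For each $z$, the sum $\sum_iG_{zz^i}$ is binomial with mean $qf_z/\|\bsy{y}\|_1$. If $f_z\geq h$, this mean is at least $32\ell$, and $\mathbb{P}(z\notin\Gamma)\leq e^{-4\ell}$. If $f_z<h/8$, it is at most $5\ell$, and $\mathbb{P}(z\in\Gamma)\leq e^{-6\ell}$. There are only $e^\ell$ points, so some sequence gives $\{z:f_z\geq h\}\subseteq\Gamma\subseteq\{z:f_z\geq h/8\}$. By (\ref{eq:gamma}),
\begin{equation}\label{eq:level}
|\{z\in\mc{W}:f_z\geq h\}|\leq\frac{|\{z\in\Fp^4:f_z\geq h/8\}|}{2D}+\frac{66\ell^2\|\bsy{y}\|_1}{h}.
\end{equation}

\textit{Summation.} Let $g_1\geq g_2\geq\cdots$ be the entries of $\bsy{f}_{\mc{S}}$, and let $f_1^*\geq f_2^*\geq\cdots$ be those of $\bsy{f}$, both continued by zeros. If $g_k>0$, apply (\ref{eq:level}) with $h=g_k$. The left side is at least $k$, so one of the two terms on the right is at least $k/2$. Hence
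\[
g_k\leq\max\big\{8f_{Dk}^*,\ 132\,\ell^2\|\bsy{y}\|_1/k\big\}.
\]
Let $\mc{U}'$ index the $\min\{D|\mc{S}|,p^4\}$ largest entries of $\bsy{f}$. By monotonicity of $f^*_k$, and since $\sum_{k>k_0}k^{-2}\leq1/k_0$ and $\|\bsy{y}\|_1^2\leq|\mc{U}|$,
\[
\sum_{k_0<k\leq|\mc{S}|}g_k^2\leq\frac{64}{D}\|\bsy{f}_{\mc{U}'}\|_2^2+\|\bsy{y}\|_1^2\leq\frac{64}{D}\|\bsy{G}[\mc{U}',\mc{U}]\|^2+|\mc{U}| .
\]
Finally, (\ref{eq:G2}) gives $\sum_{k\leq k_0}g_k^2\leq2|\mc{U}|+pk_0^3$. Adding the two estimates proves (\ref{eq:thin}).
\end{proof}

\begin{thm}\label{thm:exist}
There is an absolute constant $c_0>0$ with the following property. For every $\eta\in(0,1)$, every $m\geq m_0(\eta)$, and every $n\leq c_0\,\eta\,m^{4/3}$, some $\bsy{\Phi}\in\mathbb{R}^{m\times n}$ with unit-norm atoms satisfies
\[
\eta_s\leq\eta\qquad\text{for all }s\leq c_0\,\eta^2m^{2/3}.
\]
\end{thm}
\begin{proof}
For large $m$, Bertrand's postulate provides an odd prime $p\in[m^{1/3}/2,m^{1/3}]$. Let $64\leq D\leq p^4/32$, take $\mc{W}$ from Lemma~\ref{lem:thin}, and let $\mc{S}\subseteq\mc{W}$ with $1\leq|\mc{S}|\leq s\leq p^2$. Apply (\ref{eq:thin}) with $\mc{U}=\mc{S}$ to obtain $\mc{U}'$, and then with $\mc{U}=\mc{U}'$ to obtain $\mc{U}''$. As $\bsy{G}$ is symmetric,
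\[
\|\bsy{G}[\mc{S}]\|^2\leq\frac{64}{D}\Big(\frac{64}{D}\|\bsy{G}[\mc{U}'',\mc{U}']\|^2+3Ds+pk_0^3\Big)+3s+pk_0^3 .
\]
Inequality (\ref{eq:G1}) for $\mc{U}'\cup\mc{U}''$ gives $\|\bsy{G}[\mc{U}'',\mc{U}']\|\leq p+2Ds/(p-1)$. Therefore
\[
\|\bsy{G}[\mc{S}]\|\leq\frac{64p}{D}+\frac{128s}{p-1}+\sqrt{195s}+\sqrt{2pk_0^3}.
\]
By (\ref{eq:G0}) and $s/p^2\leq\sqrt s/p$, the atoms indexed by $\mc{W}$ satisfy
\[
\eta_s\leq C_1\Big(\frac1D+\frac{\sqrt s}{p}+\frac{(\ln p)^6}{\sqrt p}\Big)
\]
for an absolute constant $C_1\geq64$. Choose $D=\lceil3C_1/\eta\rceil$. If $m$ is large in terms of $\eta$, this choice is admissible and the right side is at most $\eta$ for all $s\leq(\eta p/(3C_1))^2$. Moreover, $|\mc{W}|\geq m^{4/3}/(128D)$. It remains to keep $n$ of these atoms and to append $m-p^3$ zero rows.
\end{proof}

The three theorems locate the sparsity at which the loss in (\ref{eq:form}) becomes unavoidable.

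\begin{cor}\label{cor:main}
Fix $\psi\in(0,1)$. Let $s_r(m,n)$ be the largest $s$ for which some $\bsy{\Phi}\in\mathbb{R}^{m\times n}$ with unit-norm atoms has $\delta_s\leq1/2$ and $\psi_r(\bsy{\Phi},s)\geq\psi$. There are $c,C>0$, depending only on $\psi$, such that for all large $m$ and $4m\leq n\leq cm^{4/3}$,
\begin{align*}
cm^{2/3}\leq s_r(m,n)&\leq Cm^{2/3}&&\text{if }r=\min\text{ or }1\leq r\leq2,\\
s_r(m,n)&\leq Cm^{r/(2r-1)}&&\text{if }2<r<\infty,\\
cm^{1/2}\leq s_r(m,n)&\leq Cm^{1/2}&&\text{if }r=\infty.
\end{align*}
The upper bounds hold for all $n\geq4m$.
\end{cor}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:conv}(a) and (b). The first lower bound follows from Theorems~\ref{thm:suff}(a) and~\ref{thm:exist} with $\eta=\min\{1/2,1-\psi\}$. The last one is classical. If the off-diagonal entries of $\bsy{A}$ have magnitude at most $\mu_0$, then $\delta_s\leq(s-1)\mu_0$, and (\ref{eq:inv}) and the Neumann series give $\psi_\infty\geq1-(s-1)\mu_0$. For each prime $p\geq3$, DeVore's construction \cite{devore} has $p^2$ rows, $p^3$ columns, and $\mu_0\leq2/p$. Take $p\in[\sqrt m/2,\sqrt m]$.
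\end{proof}

Since $r/(2r-1)<2/3$ for $r>2$, the quadratic mean is the strongest power mean that reaches $m^{2/3}$. For $0<\varepsilon\leq3/5$, Theorems~\ref{thm:suff}(b) and~\ref{thm:exist} with $\eta=\sqrt{\varepsilon/15}$ also give stable recovery within $(1+\varepsilon)s$ iterations. They do so with $m=O((s/\varepsilon)^{3/2})$ for large $s$, for $n\leq c_0\eta m^{4/3}$ and every $K$.

\section{Related work}\label{sec:rel}

The two bounds that we compare against are the following.

\begin{thm}[{\cite[Theorems 1 and 2]{det}}]\label{thm:old}
If $\bsy{E}=\bsy{0}$, $\mc{S}_t\subsetneq\mc{S}$, and $\delta:=\delta_{|\mc{S}|}<1$, then
\[
\|\bsy{\Phi}_{\mc{S}}^\T\bsy{R}^{(t)}\|_{\ii}\geq\max\Big\{\frac{1-\delta^2}{1+\sqrt{|\mc{J}_t|}\,\delta}\,\tau_\infty,\ \ (1-\delta)\frac{\|\bsy{X}^{\mc{J}_t}\|_{\mathrm{F}}}{\sqrt{|\mc{J}_t|}}\Big\}.
\]
\end{thm}

The second bound predates \cite{det}, and for $K=1$ it goes back to Cai and Wang \cite{cw}. In that case it reads $(1-\delta)\tau_2$ and is available at nearly linear sparsity. The threshold $m^{2/3}$ is thus caused by aggregating many measurement vectors in the $\ell_1$-norm.

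Gribonval \textit{et al.} \cite{grsv} bound the correlation through the cumulative coherence. Chen \textit{et al.} \cite{cltz} show that the inverse Gram submatrices of Gaussian matrices have a large $\ii$ norm unless $m=\Omega(s^2)$. The case $r=\infty$ of Theorem~\ref{thm:conv}(b) gives such an obstruction for every matrix satisfying (\ref{eq:hyp}). The quantity $\|\bsy{\Phi}_{\mc{T}}^+\bsy{\phi}_j\|_1$ comes from Tropp's exact recovery condition \cite{tropp}, and the ordered selection of rapidly decaying coefficients appears in \cite{dw}.

The worst-case recovery guarantees for SOMP that we know to be uniform in $K$ rest on the exact recovery condition or on $\delta_{s+1}=O(s^{-1/2})$ \cite{tgs,grsv,deterc}. They exclude every incorrect pick, and their coherence and RIP versions need $m=\Omega(s^2)$ when $n\geq4m$. For $K=1$, a small constant RIC of order $O(s)$ suffices if $O(s)$ iterations are allowed \cite{zhang,cdd}. Those proofs track the residual energy. For that purpose, the $\ell_1$ metric is only a weak selection rule with parameter $K^{-1/2}$, so they do not directly yield a guarantee uniform in $K$.

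No novelty is claimed for the frame of Lemma~\ref{lem:frame}. It is a centered, bivariate version of DeVore's matrices \cite{devore}, and its inner products follow the pattern of the spherical codes obtained from generalized quadrangles \cite{cgs}. Families of order $m^{4/3}$ unit vectors with inner products bounded above by $O(m^{-2/3})$ go back to Sidel'nikov; see Balla \cite{balla}, who proves that the exponent $-2/3$ is critical for such codes. K\"ummerle and Mixon \cite{km} constructed explicit matrices with the ordinary RIP at sparsity $m^{2/3-o(1)}$. Their paper also refers to finite Minkowski geometry, which is the geometry of $Q$, and their underlying frame may well be the same. Theorem~\ref{thm:exist} is not explicit. Its role is to bound $\eta_s$ at a sparsity that matches Theorem~\ref{thm:conv} up to a constant. The sampling in Lemma~\ref{lem:thin} is Maurey's empirical method \cite{rv}, used with multiplicative errors in the spirit of \cite{hr}.

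\section{Comparison with related works \& Discussions}\label{sec:disc}

For $|\mc{S}|=s$, the ratio of the bound of Theorem~\ref{thm:suff}(a) to the first bound of Theorem~\ref{thm:old} is
\[
\varrho:=\frac{(1-\eta_s)(1+\sqrt{|\mc{J}_t|}\,\delta_s)}{1-\delta_s^2}\cdot\frac{\tau_2}{\tau_\infty},\qquad\text{where}\quad\frac{1}{\sqrt{|\mc{J}_t|}}\leq\frac{\tau_2}{\tau_\infty}\leq1 .
\]
In Cases 1 and 2, $\bsy{\Phi}$ comes from Theorem~\ref{thm:exist} with a fixed $\eta\leq1/2$, $n\geq4m$, and $s=\lfloor c_0\eta^2m^{2/3}\rfloor$. Theorems~\ref{thm:conv}(a) and~\ref{thm:suff}(a) then give $L\leq\eta/(1-\eta)$. By the definition of $L$, the RIC $\delta_s$ stays above a positive constant as $m$ grows.

\subsection{Case 1: One dominant row}

Here $\tau_2/\tau_\infty$ is close to its minimum, and the bound of \cite{det} can be the better one. Its advantage is at most a constant factor, because $\varrho\geq(1-\eta)\delta_s$ for every signal.

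\subsection{Case 2: Rows of equal norm}

Now $\tau_2=\tau_\infty$, so $\varrho$ is of order $\sqrt{|\mc{J}_t|}$, which is $m^{1/3}$ at the first iteration. The ratio to the Frobenius bound is always at least $1-\eta$. It is at least $(1-\eta)\sqrt K$ when the entries within each row have equal magnitudes.

\subsection{Case 3: A measurement matrix with a very small RIC}

Suppose that $n\geq4m$, $\delta_s\leq1/2$, and $\delta_s=O(\sqrt{s\ln n/m})$. The last estimate holds with high probability for Gaussian matrices with normalized columns \cite{fr}. Theorems~\ref{thm:old} and~\ref{thm:conv}(a) give
\[
\frac{1}{\psi_\infty}=O\Big(1+s\sqrt{\frac{\ln n}{m}}\Big),\qquad\frac{1}{\psi_{\min}}=\Omega\Big(1+\frac{s}{\sqrt{m\ln n}}\Big).
\]
For every such matrix, the constant of \cite{det} is optimal up to a factor $O(\ln n)$, even if the largest row norm is replaced by the smallest. A larger improvement requires a matrix with a \textit{worse} RIC. In our construction, most inner products are $O(m^{-2/3})$, and the energy required by the Welch bound is carried by rare inner products of order $m^{-1/3}$.

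\subsection{Case 4: Sparsity beyond $m^{2/3}$}

The threshold is also visible in the ranking of the atoms. Below it, Theorems~\ref{thm:suff}(c) and~\ref{thm:exist} give matrices for which at most $\varepsilon s$ incorrect atoms can initially outrank the best correct one. Above it, namely for $(s-1)^{3/2}\geq4m$, Theorem~\ref{thm:conv}(c) applies to every matrix with $n\geq4m$ and $\delta_s\leq1/2$. It provides a signal for which at least $n(s-1)/(6m)$ incorrect atoms do so.

This statement concerns the first iteration. We have not proved that SOMP must fail beyond $m^{2/3}$ when it is allowed extra iterations. The thresholds for $n$ much larger than $m^{4/3}$, and the sharpness of the exponent $r/(2r-1)$ for $2<r<\infty$, also remain open.

Finally, the constants in Theorem~\ref{thm:exist} are far too large for practical dimensions. They can be made moderate at the price of a logarithmic factor.

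\begin{rem}
Let $\bsy{g}_z$, $z\in\Fp^4$, be unit vectors whose pairwise inner products have magnitude at most $\epsilon$. Random sign vectors provide such a family in dimension $O(\epsilon^{-2}\ln p)$. Then the $p^4$ atoms $\bsy{\phi}_z\otimes\bsy{g}_z$ satisfy $\eta_s\leq3\epsilon$ for $s\leq p(p-1)$.
\end{rem}
\begin{proof}
Let $\bsy{A}$ be as in Lemma~\ref{lem:frame} and $\alpha=1/(p(p-1))$. By (\ref{eq:entries}), $|A_{zz'}|\leq2\alpha-A_{zz'}$ for $z\neq z'$. Every nonnegative $s$-sparse unit vector $\bsy{y}$ thus satisfies $\bsy{y}^\T|\bsy{A}-\bsy{I}|\bsy{y}\leq2\alpha s+1-\bsy{y}^\T\bsy{A}\bsy{y}\leq3$. The tensor product multiplies the magnitude of each off-diagonal entry by at most $\epsilon$.
\end{proof}

\end{document}
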